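# A Short Proof of the Finite-Sample Bound for Boosted Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary, self-contained proof of the finite-sample error bound for Boosted Fitted Q-Iteration (B-FQI) of Tosatto, Pirotta, D'Eramo and Restelli. The difficult part of that bound is an oracle inequality for truncated least squares, which the original proof imports. We show that it suffices to prove this inequality for distributions on at most $3n^2$ points, where $n$ is the sample size. On such a set the rounded function space is finite, and one exponential moment gives the result. No symmetrization, random signs, contraction or packing theorem is needed. The estimation term comes out with smaller constants, and it is quadratic rather than quartic in the range of the Bellman residual.

## 1. Introduction

Fitted value iteration solves a reinforcement learning problem through a sequence of regressions (Ernst et al., 2005; Munos & Szepesvári, 2008). In B-FQI (Tosatto et al., 2017), each regression fits the current Bellman residual, and the fit is added to the action-value estimate. The main guarantee, Theorem 7 of that paper, bounds the error of one iteration by an *approximation* term, a *propagation* term and an *estimation* term. The last has order $V\log n/n$, where $V$ is the VC dimension of the subgraphs of the base regressors.

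The published proof is brief because it cites Theorem 11.5 of Györfi et al. (2002), which contains almost all of the work. That theorem rests on a deviation inequality of Lee et al. (1996) and a packing bound of Haussler (1992). For a *finite* function space, the same kind of estimate takes only a few lines.

In this paper we show that the finite case is enough. The **idea** is to replace the sampling distribution by the uniform distribution on a random pool of $3n^2$ state-action pairs, leaving rewards and transitions unchanged. Draw the $n$ training inputs and one test input from the pool. With probability at least $2/3$ no entry is drawn twice, and on that event the draws are an ordinary i.i.d. sample. Squared error is nonnegative, so the true expected error is at most $3/2$ times the expected error on the pool.

Fast rates for regression have been obtained in several other ways. The simplest route we know for infinite classes uses offset Rademacher complexity (Liang et al., 2015; Duan et al., 2023). Another conditions on a double sample (Grünwald et al., 2021). Both rely on symmetrization. Analyses of fitted Q-iteration can avoid it by assuming a finite class (Chen & Jiang, 2019) or a finite supremum-norm cover (Haußmann et al., 2026), but finite VC dimension implies neither.

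Our ingredients are classical. Making a class finite on an auxiliary sample goes back to Vapnik & Chervonenkis (1971), and Devroye (1982) used a sample of size $n^2$ for this purpose. Csikós & Mustafa (2022) present a folklore argument that replaces symmetrization by repeated subsampling in finite set systems. The comparison of sampling with and without replacement is the birthday bound (see Freedman, 1977). Our contribution is to use that bound as a one-step reduction for the expected regression error, a use we have not seen before.

## 2. Definitions

We mostly keep the notation of Tosatto et al. (2017). Consider a discounted Markov decision process $(\mathcal X,\mathcal A,P,\mathcal R,\gamma)$ with measurable state space, finitely many actions and bounded mean reward $r$. Write $\mathcal U=\mathcal X\times\mathcal A$. The optimal Bellman operator is

$$(T^*Q)(u)=r(u)+\gamma\int\max_{a'}Q(y,a')\,P(dy|u).$$

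Let $\mu$ be a distribution on $\mathcal U$, with state marginal $\mu_{\mathcal X}$ and conditional action law $\pi_b$. Its one-step concentrability coefficient is given by

$$C_{\mu\to\infty}^2=\int c\,d\mu,\qquad c(u)=\sup_{y,a'}\frac1{\pi_b(a'|y)}\frac{dP(\cdot|u)}{d\mu_{\mathcal X}}(y).$$

We set $L=\gamma C_{\mu\to\infty}$.

**Norms and Operators.** We write $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm and $\beta_B$ for truncation to $[-B,B]$. Logarithms are natural.

**Function space.** $\mathcal F$ is a nonempty set of bounded measurable functions on $\mathcal U$, with no common bound assumed. A family of sets *shatters* a finite set $S$ if its intersections with $S$ include every subset of $S$. The largest size of a set shattered by the subgraphs $\{(u,t):t\le f(u)\}$, $f\in\mathcal F$, is denoted by $V=V_{\mathcal F^+}$.

## 3. Boosted Fitted Q-Iteration

The algorithm starts from $Q_0=0$. Iteration $k$ uses $n$ i.i.d. transitions $(U_i,R_i,X_i')$, independent of the earlier datasets, with $U_i\sim\mu$, $R_i\sim\mathcal R(\cdot|U_i)$ and $X_i'\sim P(\cdot|U_i)$. The regression targets are the empirical Bellman residuals

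$$Y_i=\tilde\varrho_k(U_i,R_i,X_i')=R_i+\gamma\max_{a'}Q_k(X_i',a')-Q_k(U_i).$$

With $B_k=\max(\|\tilde\varrho_k\|_\infty,1)$, the update is

$$\hat f_k\in\arg\min_{f\in\mathcal F}\sum_{i=1}^n(f(U_i)-Y_i)^2,\qquad Q_{k+1}=Q_k+\beta_{B_k}\hat f_k.$$

As usual, the minimizer is chosen by a rule whose prediction is jointly measurable in the data and the query point. Define

$$\varrho_k=T^*Q_k-Q_k,\qquad \varrho_k^*=(T^*)^{k+1}Q_0-(T^*)^kQ_0,\qquad \epsilon_k=\varrho_k-\beta_{B_k}\hat f_k.$$

Then $Q_{k+1}=T^*Q_k-\epsilon_k$.

### 3.1. Remarks

**The expectation.** The original theorem is printed with $\|\epsilon_k\|_\mu^2$ on the left. Its proof bounds $\mathbb E_k\|\epsilon_k\|_\mu^2$, the expectation given the earlier datasets, because the regression theorem it cites is a bound in expectation. This is the statement we prove.

The expectation cannot be dropped. Take one state, one action, equally likely rewards $\pm1$, and let $\mathcal F$ be the constants. At $k=0$ the right-hand side is a deterministic quantity of order $\log n/n$. Yet $\|\epsilon_0\|_\mu^2=1$ whenever all rewards agree, which has positive probability.

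**The constants.** As in Appendix B of Tosatto et al. (2017), $\|\tilde\varrho_k\|_\infty$ is the supremum over all possible transitions. Hence $B_k$ is determined by the earlier datasets. We take $B_k$, $V$ and $L$ to be finite, since a bound containing an infinite one is vacuous. For $k=0$, $L$ plays no role.

## 4. Theoretical Analysis

Section 4.1 treats the deterministic propagation of errors, and Section 4.2 treats the regression step. Every lemma is proved in full.

### 4.1. Error Propagation

This part follows Farahmand (2011, Lemma 5.11) and Tosatto et al. (2017, Theorem 4).

**Lemma 1.** *For every $k\ge0$,*

$$\|\varrho_k-\varrho_k^*\|_\mu^2\le(1+L)^2\sum_{i=0}^{k-1}L^{2i}\sum_{j=0}^{k-1}\|\epsilon_j\|_\mu^2.$$

*Proof.* For bounded $Q,Q'$, Jensen's inequality and the definition of $c$ give

$$(T^*Q-T^*Q')^2(u)\le\gamma^2\int\sum_{a'}(Q-Q')^2(y,a')\,P(dy|u)\le\gamma^2c(u)\|Q-Q'\|_\mu^2.$$

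Integrating over $u$ shows that $T^*$ is $L$-Lipschitz for $\|\cdot\|_\mu$. So $e_j=\|Q_j-(T^*)^jQ_0\|_\mu$ satisfies $e_0=0$ and $e_{j+1}\le Le_j+\|\epsilon_j\|_\mu$. Therefore

$$\|\varrho_k-\varrho_k^*\|_\mu\le(1+L)e_k\le(1+L)\sum_{j=0}^{k-1}L^{k-1-j}\|\epsilon_j\|_\mu.$$

Square and apply the Cauchy–Schwarz inequality. □

### 4.2. Finite-Sample Error Analysis

We begin with the step that takes the place of symmetrization.

**Lemma 2** (Random pool). *Let $\nu$ be the empirical distribution of $M=3n^2$ independent points $W_1,\dots,W_M\sim\mu$. Every measurable $\Phi:\mathcal U^{n+1}\to[0,\infty)$ satisfies*

$$\int\Phi\,d\mu^{\otimes(n+1)}\le\frac32\,\mathbb E\int\Phi\,d\nu^{\otimes(n+1)}.$$

*Proof.* The expectation on the right is the average of $\mathbb E\,\Phi(W_{j_0},\dots,W_{j_n})$ over all index tuples. The fraction of tuples with a repeated index is at most $\binom{n+1}2/M\le1/3$, and their terms are nonnegative. Every other term equals the left-hand side. □

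The next lemma is due to Vapnik & Chervonenkis (1971), Sauer (1972) and Shelah (1972). We need only its weak form.

**Lemma 3** (Counting). *A family of subsets of an $s$-point set that shatters no set of size $V+1$ has at most $(s+1)^V$ members.*

*Proof.* We use induction on $s$. If $s=0$ or $V=0$, there is at most one member. Otherwise, delete a point $z$ from all members, which leaves at most $s^V$ distinct sets. The sets that arise twice, with and without $z$, shatter no set of size $V$, since $z$ could be added to such a set. So there are at most $s^{V-1}$ of them. The total is at most $s^V+s^{V-1}\le(s+1)^V$. □

Now fix a kernel $\kappa(dy|u)$ for bounded real responses, with mean $m(u)$. For a distribution $\nu$ on $\mathcal U$, let $\mathbb E_\nu$ denote expectation over $n$ i.i.d. pairs with $U_i\sim\nu$ and $Y_i\sim\kappa(\cdot|U_i)$. Put

$$\ell_g(u,y)=(g(u)-y)^2-(m(u)-y)^2,\qquad \Delta(g)=\frac1n\sum_{i=1}^n\ell_g(U_i,Y_i).$$

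The conditional mean of $Y_i$ is $m(U_i)$ whatever $\nu$ is. So for every fixed $g$ and every $\nu$,

$$\mathbb E_\nu\,\ell_g(U_i,Y_i)=\mathbb E_\nu\,\Delta(g)=\|g-m\|_\nu^2.\tag{1}$$

The following estimate for finite classes is standard (cf. Barron, 1991).

**Lemma 4** (Finite classes). *Suppose the responses lie in $[-1,1]$. Let $\mathcal G$ be a finite set of $[-1,1]$-valued functions, and let $\bar g\in\mathcal G$ be chosen using the sample. Then*

$$\frac34\,\mathbb E_\nu\|\bar g-m\|_\nu^2\le\mathbb E_\nu\,\Delta(\bar g)+\frac{64\log|\mathcal G|}n.$$

*Proof.* Fix $g\in\mathcal G$ and let $d_g=\|g-m\|_\nu^2$. We have $|\ell_g|\le4$. Also $\ell_g=(g-m)(g+m-2y)$, so $\mathbb E_\nu\ell_g^2\le16d_g$. By (1) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E_\nu\, e^{-\ell_g/64}\le1-\frac{d_g}{64}+\frac{d_g}{256}\le e^{-3d_g/256}.$$

By independence, $Z_g=\frac n{64}\big(\frac34d_g-\Delta(g)\big)$ satisfies $\mathbb E_\nu e^{Z_g}\le1$. Jensen's inequality gives

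$$\mathbb E_\nu Z_{\bar g}\le\log\mathbb E_\nu\sum_{g\in\mathcal G}e^{Z_g}\le\log|\mathcal G|.\qquad\square$$

These three facts yield the oracle inequality.

**Theorem 5.** *Suppose the responses lie in $[-B,B]$, and let $\hat f$ be a least-squares fit in $\mathcal F$. Then*

$$\mathbb E_\mu\|\beta_B\hat f-m\|_\mu^2\le2\inf_{f\in\mathcal F}\|f-m\|_\mu^2+\frac{B^2}n\big(14+384V\log(2n)\big).$$

*Proof.* Dividing the responses and the functions by $B$ leaves $V$ unchanged, so assume $B=1$. Fix $f\in\mathcal F$. Put $\hat g=\beta_1\hat f$ and $\mathcal E(\nu)=\mathbb E_\nu\|\hat g-m\|_\nu^2$. Truncation does not increase the distance to any response, so on every sample¹

$$\Delta(\hat g)\le\Delta(\hat f)\le\Delta(f).\tag{2}$$

*Small support.* Let $\nu$ be supported on a set $S$ of at most $3n^2$ points, and round $\hat g$ down to $\bar g=\lfloor n\hat g\rfloor/n$. The restriction of $\bar g$ to $S$ is determined by which of the points

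$$(u,j/n),\qquad u\in S,\quad j=-n+1,\dots,n,$$

lie in the subgraph of $\hat f$. There are at most $6n^3$ such points. By Lemma 3, the restriction lies in a set $\mathcal G$, not depending on the sample, with

$$|\mathcal G|\le(6n^3+1)^V\le(2n)^{3V}.$$

Rounding changes the squared distance to any number in $[-1,1]$ by at most $4/n$. Hence Lemma 4, applied on $S$, gives

$$\frac34\Big(\mathcal E(\nu)-\frac4n\Big)\le\mathbb E_\nu\,\Delta(\hat g)+\frac4n+\frac{192V\log(2n)}n.$$

By (2) and (1),

$$\mathcal E(\nu)\le\frac43\Big(\|f-m\|_\nu^2+\frac{7+192V\log(2n)}n\Big).\tag{3}$$

*General $\mu$.* Let $\Phi(u_0,\dots,u_n)$ be the expectation of $(\hat g(u_0)-m(u_0))^2$ when the training inputs are $u_1,\dots,u_n$ and the responses are drawn independently from $\kappa(\cdot|u_i)$. Then $\mathcal E(\nu)=\int\Phi\,d\nu^{\otimes(n+1)}$ for every distribution $\nu$, including $\mu$.

Take $\nu$ to be the random pool of Lemma 2. It satisfies (3), and $\mathbb E\|f-m\|_\nu^2=\|f-m\|_\mu^2$. Thus

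$$\mathcal E(\mu)\le\frac32\,\mathbb E\,\mathcal E(\nu)\le2\|f-m\|_\mu^2+\frac{14+384V\log(2n)}n.$$

Take the infimum over $f$. □

¹ If a minimizer is specified only almost surely under $\mu$, set $\hat f=f$ on the exceptional samples. The proof uses only (2) and $\hat f\in\mathcal F$.

We can now prove Theorem 7 of Tosatto et al. (2017), with a smaller estimation term.

**Theorem 6.** *For every $k\ge0$ and $n\ge1$, the iterates of B-FQI satisfy*

$$\mathbb E_k\|\epsilon_k\|_\mu^2\le4\inf_{f\in\mathcal F}\|f-\varrho_k^*\|_\mu^2+4(1+L)^2\sum_{i=0}^{k-1}L^{2i}\sum_{j=0}^{k-1}\|\epsilon_j\|_\mu^2+\frac{B_k^2}n\big(14+384V_{\mathcal F^+}\log(2n)\big).$$

*In particular, the bound holds with its last term replaced by the original one,*

$$\frac{24\cdot214\,B_k^4}n\Big(\log(42e)+2\log(480eB_k^2n)\,V_{\mathcal F^+}\Big).$$

*Proof.* Condition on the earlier datasets. This fixes $Q_k$, $B_k$ and $\epsilon_0,\dots,\epsilon_{k-1}$. The pairs $(U_i,Y_i)$ of iteration $k$ are then i.i.d., with $|Y_i|\le B_k$ and regression function $m=\varrho_k$. Apply Theorem 5, use

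$$2\|f-\varrho_k\|_\mu^2\le4\|f-\varrho_k^*\|_\mu^2+4\|\varrho_k-\varrho_k^*\|_\mu^2,$$

and bound the last norm by Lemma 1. The second claim holds because $B_k\ge1$ and $24\cdot214=5136$ exceeds both $14$ and $384$. □

**Comparison with earlier proofs.** The table lists the steps behind the regression inequality on each route. Liang et al. (2015) state their bound for a different estimator, so their column describes the method.

| Task | Györfi et al. (2002) | Offset method (Liang et al., 2015) | This paper |
|---|---|---|---|
| Pass to finitely many points | Ghost sample and random signs | Ghost sample and random signs | Birthday bound |
| Keep the fast rate in doing so | A second uniform deviation inequality | Split into multiplier and quadratic processes, with offsets and two contractions | No step needed |
| Count functions | Sauer's lemma and a packing theorem | Empirical covering numbers | Sauer's lemma on a grid |
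| Treat the finite class | Bernstein's inequality and tail integration | One exponential moment | One exponential moment |

Counting on a grid is a known device (Anthony & Bartlett, 1999, Chapter 12) and could shorten the other routes too. The real saving is in the first two rows.

Fast rates come from the relation $\mathbb E\ell_g^2\le16\,\mathbb E\ell_g$. Symmetrization conditions on the responses, after which this relation fails and a substitute must be built. The pool changes only the input distribution. Given the pool, the sample is still i.i.d. and the regression function is still $m$, so the finite-class argument applies as it stands.

## 5. Conclusion and Future Works

The finite-sample bound for B-FQI follows from the finite-class estimate, Sauer's lemma and the birthday bound. The proof also lowers the dependence on the residual range from $B_k^4$ to $B_k^2$.

Like the original theorem, ours uses an independent dataset at each iteration and has a factor $\log n$. Lemma 2 uses nothing about the loss except its nonnegativity, so it may shorten the analysis of other fitted methods. It would be useful to have an equally short argument when one dataset is reused across iterations.
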